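\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[hidelinks]{hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\FF{\mathbb{F}}
\newcommand\SC{\mathrm{SC}}
\newcommand\TV{\mathrm{TV}}
\newcommand\dist{\mathrm{dist}}
\newcommand\tr{\mathrm{tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}

\title{Sample Complexity of Bias Detection with\\ Arbitrary Subgroups and an Uncertain Reference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An audit for bias compares a sample with a reference population across a prescribed family of subgroups, and the reference is known only to some accuracy $\Delta$. The cost of this uncertainty is understood when every subset counts as a subgroup, which gives the total variation distance. Here, we determine its worst case over all families. For any family spanning $D$ dimensions and any convex set of references of width $\Delta$, a bias of size $\epsilon\ge\Delta$ can be detected from
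\[
\frac{D^{2/3}}{\epsilon^{4/3}}+\frac{\sqrt D}{\epsilon^2}+\frac{D\Delta}{\epsilon^3}
\]
samples, up to a constant and, in the last term, a factor polylogarithmic in $1/\epsilon$ and the number of bins. Nothing is assumed about the audited distribution. The first two terms are optimal, and the third is optimal up to a factor $(\epsilon/\Delta)^{o(1)}$. Total variation turns out not to be the hardest case. It admits sublinear audits up to $\Delta\approx\epsilon^2$, whereas the threshold for general families is $\Delta\approx\epsilon^3$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Legislation such as the European AI Act obliges the providers of some systems to examine their data for bias. A finding of bias says that some subgroup is more or less frequent in the data than in a reference population. Two parts of this statement are outside the auditor's control. The subgroups are fixed by law or by the application, and may be exponentially many \cite{kearns,msd}. The reference usually comes from a survey, so a finding has to exclude every population that agrees with the survey.

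Martinez Matilla and Marecek \cite{source} modelled this as a point-to-subspace query on the space of measures, and asked how far such a query can be subsampled. Their test, for the supremum norm, reads the exact heights of randomly chosen bins. It succeeds when a given fraction of the bins lie outside their uncertainty intervals. We ask how many \emph{individuals} must be sampled, for an arbitrary family of subgroups.

A good deal is known for the total variation (TV) distance on $N$ bins. Deciding whether two unknown distributions are equal or $\epsilon$ apart takes $\Theta(N^{2/3}/\epsilon^{4/3}+\sqrt N/\epsilon^2)$ samples \cite{cdvv,dk}, while estimating their distance to constant accuracy takes $\Theta(N/\log N)$ \cite{vv}. Canonne, Jain, Kamath and Li \cite{cjkl} connected the two regimes. Up to logarithms, tolerating a distance $\Delta$, at most a small multiple of $\epsilon$, adds
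\begin{equation}\label{eq:tv}
N\Big(\frac{\Delta}{\epsilon^2}+\frac{\Delta^2}{\epsilon^4}\Big)
\end{equation}
samples. Kania, Manole, Wasserman and Balakrishnan \cite{kania} study the same trade-off for $\ell_p$ norms and smoothness classes. These analyses use the fact that the distance is a sum over coordinates. For general families, Bun, Desai and Ferreira Pinto Jr.\ \cite{bun} relate testing against an exact reference to Rademacher complexity, within a quadratic gap. With an uncertain reference, the best bound we know of that holds for all families of dimension $D$ is $O(D/\epsilon^2)$, from uniform convergence. It does not improve with the accuracy of the survey.

Here, we show that the price of uncertainty is at most $D\Delta/\epsilon^3$, up to logarithms, for every family. We also construct families that attain this price up to a subpolynomial factor, and so exceed \eqref{eq:tv} polynomially. The upper bound is information-theoretic, and we make no claim about run-time. Its main step shows that, after a randomised first look at the data, an arbitrary mixture of distributions can be treated as a single known one. This makes a tool from the geometry of Banach spaces, $K$-convexity, applicable.

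\subsection{Notation}
Throughout,
\begin{align*}
\Sigma_N&\triangleq\text{probability measures on the bins }[N]=\{1,\dots,N\},\ N\ge2,\\
v(f)&\triangleq\textstyle\sum_x v(x)f(x),\text{ for a signed measure $v$ and a function $f$},\\
\delta_x&\triangleq\text{unit mass at the bin }x,\\
|S\cap T|&\triangleq\text{number of entries of a sample $S$ that lie in a set $T$},\\
\sigma_1,\sigma_2,\dots&\triangleq\text{independent uniform signs}.
\end{align*}
Logarithms are natural, and $C$ is an absolute constant that may change from line to line.

\section{A Motivating Example and Problem Definition}\label{sec:problem}

Suppose that defendants are described by age, sex, ethnicity and district, with one bin for each combination. A survey publishes the share $r_G$ of every subgroup $G$ on some list, with an error of at most $\Delta/2$. The populations that agree with the survey form the convex set
\[
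V=\{q\in\Sigma_N:\ |q(G)-r_G|\le\Delta/2\ \text{ for all listed }G\}.
\]
If the list consists of the single bins, $V$ is the product of intervals studied in \cite{source}. For other lists, $V$ may have TV diameter one even when $\Delta=0$, because the survey says nothing about unlisted subgroups. The auditor samples from an unknown $p$. Any $p\in V$ should pass, and $p$ should fail if it differs from each $q\in V$ by $\epsilon$ on some listed subgroup.

\begin{defn}
An instance consists of a family $F$ of functions $[N]\to[-1,1]$, not all zero, and a non-empty closed convex set $V\subset\Sigma_N$. Put
\[
\|v\|_F=\sup_{f\in F}|v(f)|,\qquad \dist_F(p,V)=\min_{q\in V}\|p-q\|_F .
\]
The \emph{dimension} $D\le N$ of the instance is that of $W=\mathrm{span}\,F$. Its \emph{width} is $\max_{q,q'\in V}\|q-q'\|_F$.
\end{defn}

\begin{defn}
The sample complexity $\SC(F,V,\epsilon)$ is the least number of independent samples from an unknown $p\in\Sigma_N$ for which there is a test that, with probability at least $2/3$, returns TRUE whenever $p\in V$ and FALSE whenever $\dist_F(p,V)\ge\epsilon$.
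\end{defn}

Indicator functions give subgroups. Other choices of $F$ give the Wasserstein-1 distance of any metric of diameter one, and the maximum mean discrepancy of any kernel bounded by one. Majority voting reduces the error probability to $\delta$ at the cost of a factor $O(\log(1/\delta))$.

\section{Further Definitions}\label{sec:defs}

Passing to the closed symmetric convex hull of $F$ changes nothing above, so in upper bounds we take $F$ compact, convex and symmetric. We view signed measures as elements of the dual space $W^*$, on which $\|\cdot\|_F$ is a norm. Its dual norm on $W$ is written $\|\cdot\|_*$.

\subsection{Rademacher averages}

\begin{defn}
Let $a_1,\dots,a_N$ be vectors in a normed space. The associated Rademacher average of a sample $S=(x_1,\dots,x_m)$ is
$R(S)=\E_\sigma\|\sum_i\sigma_ia_{x_i}\|$.
\end{defn}

The average does not decrease when entries are added, and it is subadditive under concatenation. Moreover, every $S$ has \emph{prices} $c_1,\dots,c_m\ge0$ such that
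\begin{equation}\label{eq:prices}
R(S)=\sum_{i\le m}c_i,\qquad R\big((x_i)_{i\in I}\big)\ge\sum_{i\in I}c_i\quad\text{for all }I\subset[m].
\end{equation}
Indeed, let $c$ be a subgradient of the seminorm $t\mapsto\E\|\sum_i\sigma_it_ia_{x_i}\|$ at $t=(1,\dots,1)$. This gives \eqref{eq:prices}. The seminorm is invariant under changes of sign, so $\sum|c_i|\le R(S)$, and hence $c\ge0$.

\subsection{Standard inequalities}

We use the following facts. See \cite{lt,pisier} for the first four.
\begin{itemize}
\item \emph{Symmetrisation.} For independent identically distributed $x_i$ and any class of functions $g$,
$\E\sup_g\sum_i(\E g-g(x_i))\le2\,\E\sup_g\sum_i\sigma_ig(x_i)$.
\item \emph{Contraction.} $\E_\sigma\sup_g\sum_i\sigma_i|g(x_i)|\le\E_\sigma\sup_g\sum_i\sigma_ig(x_i)$. Also, for scalars $t_i$, $\E\|\sum\sigma_it_ia_i\|\le\max_i|t_i|\,\E\|\sum\sigma_ia_i\|$.
\item \emph{Sudakov's inequality.} If the points of $U\subset\R^m$ are at Euclidean distance at least $\rho$ from each other and $\zeta$ is standard Gaussian, then $\rho\sqrt{\log|U|}\le C\,\E\max_{u\in U}\langle\zeta,u\rangle$.
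\item \emph{John's theorem.} Every norm in dimension $D$ is within a factor $\sqrt D$ of a Euclidean norm.
\item \emph{The Kiefer--Wolfowitz theorem} \cite{kw}. There is $\xi\in\Sigma_N$ such that $f(x)^2\le D\,\xi(f^2)$ for all $f\in W$ and all $x$.
\item \emph{Markov's polynomial inequality.} A real polynomial $Q$ of degree at most $K$ has $|Q'(0)|\le4K^2\max_{[0,1/2]}|Q|$. By duality, this extends to coefficients in a normed space.
\end{itemize}

\section{A Sampling Scheme}\label{sec:scheme}

It is enough to handle one prior on $V$ at a time. Fix the number of samples. The randomised tests that reject each $\epsilon$-far $p$ with probability at least $2/3$ form a compact convex set. Suppose that, for every finitely supported prior $\pi$ on $V$, one of them rejects $p\sim\pi$ with probability at most $1/3$. By the minimax theorem, one of them is then valid on any given finite subset of $V$. By compactness, one is valid on all of $V$.

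So fix such a prior $\pi$, and an even integer $m\ge1/\epsilon^2$ to be chosen later. The scheme has four stages, each with its own samples.

\paragraph{A rough intensity.}
Put $h=\lceil\log_2N\rceil$ and $\eta=1/(2h)$. An \emph{intensity} is a function $\lambda:[N]\to\{2^im/N:0\le i\le h\}$, regarded as a measure. For a sample $S=(x_1,\dots,x_m)$ and a probability vector $w$ on the intensities, let
\[
\Phi_\lambda(S)=\Big(e^{-\lambda([N])}\prod_{i\le m}\lambda(x_i)\Big)^{\eta},\qquad
\Phi_w(S)=\sum_\lambda w_\lambda\Phi_\lambda(S).
\]
Choose $w$ to maximise $\E\log\Phi_w(S)$, where $p\sim\pi$ and $S\sim p^{\otimes m}$. The first stage draws $S$, selects $\lambda$ at random with
\begin{equation}\label{eq:channel}
\PP(\lambda\mid S)=w_\lambda\Phi_\lambda(S)/\Phi_w(S),
\end{equation}
and then \emph{forgets} $S$.

\paragraph{A candidate reference.}
The second stage draws a new sample $S'$ of size $m$. Under the prior, define
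\[
\bar p=\E[p\mid\lambda,S'],\qquad
\Gamma_\lambda(f,g)=\E\big[(p-\bar p)(f)\,(p-\bar p)(g)\mid\lambda\big]\quad(f,g\in W).
\]
Convexity gives $\bar p\in V$. If the observed pair $(\lambda,S')$ is impossible under the prior, let $\bar p$ be any element of $V$.

\paragraph{A net.}
Put $\gamma=10^{-5}\epsilon^2/D$. Let $\mathcal N_\lambda$ be a smallest subset of $F$ such that each $f\in F$ has some $f'\in\mathcal N_\lambda$ with $\Gamma_\lambda(f-f',f-f')\le\gamma$. The third stage checks the members of $\mathcal N_\lambda$ one by one.

\paragraph{The remainders.}
The fourth stage checks all differences $f-f'$ at once. With $\xi$ from the Kiefer--Wolfowitz theorem, define an inner product on $W$ and vectors $\varphi(x)\in W$ by
\begin{equation}\label{eq:inner}
\langle f,g\rangle=\xi(fg)+\Gamma_\lambda(f,g)/\gamma,\qquad
\langle f,\varphi(x)\rangle=f(x)-\bar p(f).
\end{equation}
In the resulting Euclidean norm, $|\varphi(x)|^2\le4D$. We test whether the mean of $\varphi$ is small by means of Lemma \ref{lem:flat} below.

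\begin{algorithm}[tb]
\caption{Bias detection with an uncertain reference}\label{alg:main}
\textbf{Input}: Independent samples from $p$

\textbf{Parameters}: $F$, $V$, $\epsilon$, prior $\pi$, even integer $m$

\textbf{Output}: TRUE or FALSE
\begin{algorithmic}[1]
\STATE Draw $m$ samples $S$, draw $\lambda$ from \eqref{eq:channel}, and discard $S$.
\STATE Draw $m$ samples $S'$ and compute $\bar p$.
\STATE Draw $1000m$ samples, with empirical measure $\tilde p$.
\IF{$|(\tilde p-\bar p)(f')|>\epsilon/4$ for some $f'\in\mathcal N_\lambda$}
\RETURN FALSE
\ENDIF
\RETURN the answer of Lemma \ref{lem:flat} for $\varphi$ in \eqref{eq:inner}, $d=4D$, $\alpha=\epsilon/8$
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:main} collects the stages. The main difficulty is to show that $\mathcal N_\lambda$ is small.

\section{Main Result}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $0<\epsilon\le1$ and $0\le\Delta\le\epsilon$.

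\emph{(a)} Every instance with $N$ bins, dimension $D$ and width at most $\Delta$ satisfies
\[
\SC(F,V,\epsilon)\le C\left(\frac{D^{2/3}}{\epsilon^{4/3}}+\frac{\sqrt D}{\epsilon^2}+\frac{D\Delta}{\epsilon^3}\,\log^7\frac{2N}{\epsilon}\right).
\]

\emph{(b)} There are absolute constants $\epsilon_0,N_0>0$, and for every $\kappa>0$ a constant $c_\kappa>0$, with the following property. If $\epsilon\le\epsilon_0$ and $N\ge N_0$, some instance with $N$ bins, width at most $\Delta$, and $F$ consisting of indicators satisfies
\[
\SC(F,V,\epsilon)\ge c_\kappa\left(\frac{N^{2/3}}{\epsilon^{4/3}}+\frac{\sqrt N}{\epsilon^2}+\frac{N\Delta}{\epsilon^3}\Big(\frac\Delta\epsilon\Big)^{\kappa}\right).
\]
\end{theorem}

As $D\le N$, part (b) also holds with $D$ on the right. We prove (a) in this section and (b) in Section \ref{sec:hard}. Write $L=\log(2Nm)$, so that $\eta\ge1/(3L)$.

\subsection{From a mixture to a single measure}

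Fix an intensity with $w_\lambda>0$, and put $\nu=\lambda/\lambda([N])$. We show that, given $\lambda$, every Rademacher average of $S'$ is controlled by that of a sample from $\nu$.

The rule \eqref{eq:channel} is an exponential mechanism \cite{mt} whose base measure is a maximum likelihood mixture. The first lemma combines the optimality condition for such mixtures \cite{lindsay} with the idea that a stable rule cannot overfit \cite{dwork}.

\begin{lemma}\label{lem:channel}
Under the prior, the following hold.
\begin{itemize}
\item[(i)] $\nu(x)\ge1/(3N)$ for all $x$.
\item[(ii)] $\E[2^{\eta|S\cap T|}\mid\lambda]\le e^{3\eta m\nu(T)}$ for all $T\subset[N]$.
\item[(iii)] $\E[R(S')\mid\lambda]\le4\,\E[R(S)\mid\lambda]$ for every Rademacher average $R$.
\end{itemize}
\end{lemma}

\begin{proof}
The partial derivatives of $\E\log\Phi_w$ are $\E[\Phi_{\lambda'}/\Phi_w]$, and their $w$-average is one. At the maximum they are therefore at most one, with equality on the support of $w$. So $\PP(\lambda)=w_\lambda$, and for every intensity $\lambda'$,
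\begin{equation}\label{eq:kkt}
\E[\Phi_{\lambda'}(S)/\Phi_\lambda(S)\mid\lambda]=\E[\Phi_{\lambda'}(S)/\Phi_w(S)]\le1 .
\end{equation}
First obtain $\lambda'$ by halving $\lambda$ on $T=\{x:\lambda(x)>m/N\}$. The ratio $\Phi_{\lambda'}/\Phi_\lambda$ is at least $2^{-\eta m}e^{\eta\lambda(T)/2}$, so $\lambda(T)\le2m$. Hence $\lambda([N])\le3m$, which gives (i) and $\lambda\le3m\nu$.

For (ii), it suffices to bound the left side by $e^{\eta\lambda(T)}$. This is trivial if $\lambda(T)\ge m$. Otherwise $\lambda$ can be doubled on $T$, and the bound is \eqref{eq:kkt}.

For (iii), changing one entry of $S$ changes each $\Phi_{\lambda'}$ by a factor of at most $2^{h\eta}=\sqrt2$. It thus changes $\PP(\lambda\mid S)$ by a factor of at most $2$. By Bayes' rule, the law of $x_i$ given $p$, $\lambda$ and the other entries is at least $p/2$. Averaging over the later entries, the same holds given $p$, $\lambda$ and $x_1,\dots,x_{i-1}$. Given $(p,\lambda)$, we can therefore generate $S$ by tossing a fair coin for each entry, drawing from $p$ on heads and from a residual law on tails. With probability at least $1/2$ there are $m/2$ heads or more. So $\E[R(S)\mid p,\lambda]$ is at least half the mean of $R$ on $m/2$ independent draws from $p$. Given $(p,\lambda)$, the sample $S'$ consists of two such batches, and subadditivity finishes the proof.
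\end{proof}

The next lemma is in the spirit of the comparison theorems for spread measures and selector processes \cite{fknp,pp}. Its proof is a union bound over short fingerprints, as in the container method \cite{kleitman}.

\begin{lemma}\label{lem:dom}
Let $Y\sim\nu^{\otimes m}$. Every Rademacher average satisfies
\[
\E[R(S')\mid\lambda]\le CL^4\,\E R(Y).
\]
\end{lemma}

\begin{proof}
We condition on $\lambda$ throughout. By Lemma \ref{lem:channel}(iii), it suffices to bound $\E R(S)$. Scale so that $\max_x\|a_x\|=1$, and put $\varrho=\E R(Y)$. Then $\varrho\ge1/(3N)$ by (i).

Fix prices for each $S$. They satisfy $c_i\le\|a_{x_i}\|\le1$. For powers of two $\theta\in[1/(2Nm),1]$ and $J\in[1,m]$, let $E_{\theta,J}$ be the event that at least $J$ prices are at least $\theta$. The prices below $1/(Nm)$ add up to at most $1/N$, so
\[
\E R(S)\le3\varrho+4\sum_{\theta,J}\theta J\,\PP(E_{\theta,J}).
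\]
There are $O(L^2)$ terms. We fix one, write $E=E_{\theta,J}$, and prove $\theta J\,\PP(E)\le CL^2\varrho$. This is clear if $\PP(E)\le1/(Nm)$, so assume the opposite.

\emph{Case $J\le200L^2$.} Let $T=\{x:\|a_x\|\ge\theta\}$. By (ii) and Jensen's inequality, $\PP(E)\le\E|S\cap T|\le5m\nu(T)$. The sample $Y$ meets $T$ with probability at least $\frac12\min(1,m\nu(T))\ge\PP(E)/10$. Hence $\varrho\ge\theta\,\PP(E)/10$, as required.

\emph{Case $J>200L^2$.} Put
\[
n=\lfloor J/(200L^2)\rfloor,\qquad B=\lfloor m/n\rfloor\ge100m/J .
\]
Draw $S$ conditionally on $E$, and select $J$ indices of price at least $\theta$. Draw $i_1,\dots,i_n$ uniformly from these indices, with replacement, and set $z_k=x_{i_k}$. Write $\PP'$ for this law. Let $q_k$ be the law of $z_k$ given $z_1,\dots,z_{k-1}$, and let
\[
T_k=\{x:q_k(x)>B\nu(x)\}.
\]
Then $\nu(T_k)\le1/B\le J/(100m)$. Since $T_k$ is a function of $z_1,\dots,z_{k-1}$, all possible sets $T_k$ belong to a fixed list of at most $N^n$ sets. For each $T$ on this list, (ii) gives
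\[
\PP(|S\cap T|\ge J/4)\le2^{-\eta J/4}e^{3\eta J/100}\le e^{-\eta J/8}\le e^{-8nL}.
\]
The $\PP'$-probability that this happens for some set on the list is at most $Nm\cdot N^ne^{-8nL}\le1/4$. Given $S$ and the earlier draws, $z_k$ lies in $T_k$ with probability at most $|S\cap T_k|/J$. Consequently $\PP'(z_k\in T_k)\le1/2$.

We now couple $z_1,\dots,z_n$ with $Y$. At step $k$, read $B$ unused entries of $Y$. Accept an entry $y$ with probability $q_k(y)/(B\nu(y))$ if $y\notin T_k$, and never if $y\in T_k$. Each entry is accepted with overall probability at most $1/B$. So for $x\notin T_k$, the probability that the first accepted entry exists and equals $x$ lies between $(1-1/e)q_k(x)$ and $q_k(x)$. If such an entry exists, take it as $z_k$ and call the step successful. Otherwise draw $z_k$ from the residual law, so that $z_k$ has conditional law $q_k$. At the end, draw $(S,i_1,\dots,i_n)$ from its $\PP'$-law given $z_1,\dots,z_n$.

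The expected number of successful steps is at least $(1-1/e)n/2$. The expected number of coinciding pairs among $i_1,\dots,i_n$ is at most $n^2/(2J)\le n/400$. Thus $Y$ contains a copy of $(x_i)_{i\in I}$, where $I$ is a set of indices of price at least $\theta$ and $\E|I|\ge n/4$. By \eqref{eq:prices}, $\varrho\ge\theta n/4\ge\theta J/(1600L^2)$.
\end{proof}

\subsection{The size of the net}

The following is Pisier's logarithmic $K$-convexity bound \cite{pisier}, adapted to a general product space. The usual proof applies, with Markov's polynomial inequality in place of Bernstein's.

\begin{lemma}\label{lem:kconv}
Let $v$ be a function of independent random variables $\omega_1,\dots,\omega_m$ with values in the unit ball of a $D$-dimensional normed space $X$. Then
\[
\E\Big\|\sum_{i\le m}\big(\E[v\mid\omega_i]-\E v\big)\Big\|\le C\log^2(2D).
\]
\end{lemma}

\begin{proof}
Let $v_k$ be the part of degree $k$ in the Hoeffding decomposition of $v$. The sum in question is $v_1$. The map $v\mapsto v_k$ is an orthogonal projection when $X$ is Euclidean, so John's theorem gives $\|v_k\|_{L^2(X)}\le\sqrt D$. For $\rho\in[0,1]$, the function $\sum_k\rho^kv_k$ is the average of $v$ after resampling each coordinate with probability $1-\rho$, and has norm at most one. With $K=\lceil\log_2(2D)\rceil$, the polynomial $\sum_{k\le K}\rho^kv_k$ thus has $L^2(X)$-norm at most $1+2^{-K}\sqrt D\le2$ on $[0,1/2]$. Its derivative at zero is $v_1$, whose norm is therefore at most $8K^2$.
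\end{proof}

\begin{lemma}\label{lem:net}
There is $\mathcal N\subset F$ with $|\mathcal N|\le e^{m\epsilon^2}$ such that each $f\in F$ has some $f'\in\mathcal N$ with
\[
\Gamma_\lambda(f-f',f-f')\le\frac{CL^7\Delta}{m\epsilon}.
\]
\end{lemma}

\begin{proof}
Let $y_1,\dots,y_m$ be independent with law $\nu$, and let $Z=\sum_i\sigma_i\delta_{y_i}$. We first find a $W^*$-valued function $v$ of the pairs $\omega_i=(\sigma_i,y_i)$, with $\|v\|_F\le1$, such that
\begin{equation}\label{eq:rep}
\Gamma_\lambda(f,g)=\frac{CL^4\Delta}{m}\,\E[v(f)Z(g)]\qquad(f,g\in W).
\end{equation}
Let $\hat p$ be the empirical measure of $S'$. The difference $\bar p-\hat p$ is a function of $(\lambda,S')$, given which $p-\bar p$ has mean zero. So, as an element of $W^*\otimes W^*$,
\[
\Gamma_\lambda=\E[(p-\bar p)\otimes(p-\hat p)\mid\lambda].
\]
Every linear functional on $W^*\otimes W^*$ has the form $u\otimes z\mapsto u(Az)$ for a linear map $A:W^*\to W$. Use $\|p-\bar p\|_F\le\Delta$, then symmetrise given $(p,\lambda)$, and apply Lemma \ref{lem:dom} with $a_x=A\delta_x$. The value of the functional at $\Gamma_\lambda$ is at most
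\[
\Delta\,\E\big[\|A(p-\hat p)\|_*\mid\lambda\big]\le\frac{2\Delta}{m}\E[R(S')\mid\lambda]\le\frac{CL^4\Delta}{m}\,\E\|AZ\|_* .
\]
Now $\E\|AZ\|_*$ is the maximum of the same functional over the compact convex set $\{\E[v\otimes Z]:\|v\|_F\le1\}$. The separation theorem gives \eqref{eq:rep}.

Average $v$ over permutations of the $\omega_i$, and keep its odd part under $\sigma\mapsto-\sigma$. This preserves \eqref{eq:rep} and the bound on $v$. Then $\E v=0$ and $\E[v\mid\omega_i]=\sigma_iu_{y_i}$ for some $u_1,\dots,u_N\in W^*$. Lemma \ref{lem:kconv} gives
\begin{equation}\label{eq:rad}
\E\Big\|\sum_i\sigma_iu_{y_i}\Big\|_F\le CL^2 .
\end{equation}
A function $g\in2F$ is bounded by $2$, so
\begin{equation}\label{eq:l1}
\E[v(g)Z(g)]=m\,\E_{y\sim\nu}[g(y)u_y(g)]\le2m\,\E_{y\sim\nu}|u_y(g)| .
\end{equation}

Symmetrisation, contraction and \eqref{eq:rad} give
\[
\E\sup_{g\in2F}\Big(m\,\E_{y\sim\nu}|u_y(g)|-\sum_i|u_{y_i}(g)|\Big)\le CL^2 .
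\]
For standard Gaussian $\zeta_i$, contraction and $\E\max_i|\zeta_i|\le C\sqrt L$ give
\[
\E\Big\|\sum_i\zeta_iu_{y_i}\Big\|_F\le CL^{5/2}.
\]
Both integrands are non-negative. We can therefore fix $y_1,\dots,y_m$ for which both bounds hold with three times the constants, the second as an expectation over $\zeta$ alone.

Apply Sudakov's inequality to a maximal separated subset of the vectors $(u_{y_i}(f))_{i\le m}$, $f\in F$. We get $\mathcal N\subset F$ with $\log|\mathcal N|\le m\epsilon^2$ such that each $f\in F$ has some $f'\in\mathcal N$ with
\[
\Big(\sum_iu_{y_i}(f-f')^2\Big)^{1/2}\le\frac{CL^{5/2}}{\epsilon\sqrt m}.
\]
By Cauchy--Schwarz, $\sum_i|u_{y_i}(f-f')|\le CL^{5/2}/\epsilon$. By the choice of the $y_i$, the same bound, with a larger constant, holds for $m\,\E_{y\sim\nu}|u_y(f-f')|$. Substitute this in \eqref{eq:l1} and \eqref{eq:rep}.
\end{proof}

\subsection{The remainders}

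The last lemma is a matrix form of the flattening of Diakonikolas and Kane \cite{dk}. Statistics regularised by an empirical covariance are familiar from kernel testing \cite{hagrass}.

\begin{lemma}\label{lem:flat}
Let $\varphi$ be a known map from $[N]$ to a Euclidean space, with $|\varphi(x)|^2\le d$ for a positive integer $d$. Let $\mu=\E_{x\sim p}\varphi(x)$ and $0<\alpha\le1$. There is a test with $O(d^{2/3}/\alpha^{4/3}+\sqrt d/\alpha^2)$ samples that, with probability at least $0.9$,
\begin{itemize}
\item returns TRUE if $|\mu|\le\alpha/4$;
\item returns FALSE if some $g$ has $|g|\le1$, $\max_x|\langle g,\varphi(x)\rangle|\le1$ and $\langle g,\mu\rangle\ge\alpha$.
\end{itemize}
\end{lemma}

\begin{proof}
Draw $k=\min(d,\lceil d^{2/3}\alpha^{-4/3}\rceil)$ samples $x_i$, and let
\[
A=\Big(I+\frac1d\sum_{i\le k}\varphi(x_i)\varphi(x_i)^{\top}\Big)^{-1},\qquad\theta=\mu^\top A\mu .
\]
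In the first case, $\theta\le\alpha^2/16$. In the second, $g^\top A^{-1}g\le2$, so $\theta\ge\alpha^2/2$ by Cauchy--Schwarz.

Let $H=\E_p[\varphi\varphi^\top]$ and $\beta=\tr(AHAH)=\E_{x,y\sim p}(\varphi(x)^\top A\varphi(y))^2$. Define $A'$ like $A$, with one more sample $x_{k+1}$. By the Sherman--Morrison formula, $A\varphi(x_{k+1})$ equals $A'\varphi(x_{k+1})$ times a scalar in $[1,2]$. For a fixed vector $u$, exchangeability gives
\begin{align*}
\E\big(u^\top A\varphi(x_{k+1})\big)^2
&\le\frac4{k+1}\,\E\sum_{i\le k+1}\big(u^\top A'\varphi(x_i)\big)^2\\
&=\frac{4d}{k+1}\,\E\,u^\top(A'-A'^2)u\le\frac{d\,|u|^2}{k}.
\end{align*}
Hence $\E\beta\le d^2/k$, and $\beta\le20d^2/k$ with probability at least $0.95$.

Let $\hat\mu_1,\hat\mu_2$ be the means of $\varphi$ over two new batches of $s=\lceil1800d/(\sqrt k\,\alpha^2)\rceil$ samples each. Return FALSE exactly when $\hat\mu_1^\top A\hat\mu_2>\alpha^2/4$. Given $A$, this statistic has mean $\theta$ and variance at most
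\[
\frac{2\,\mu^\top AHA\mu}{s}+\frac{\beta}{s^2}\le\frac{2\theta\sqrt\beta}{s}+\frac\beta{s^2}.
\]
On the event above, $\sqrt\beta/s\le\alpha^2/400$. Chebyshev's inequality then bounds the error probability by $0.05$ in both cases. The total $k+2s$ is of the stated order.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Suppose first that $\Delta>\epsilon/10$. The family $F$ lies in the unit ball of $L^2(p)$. Expanding in an orthonormal basis of its span shows that the empirical measure $\hat p$ of $n$ samples has $\E\|\hat p-p\|_F\le\sqrt{D/n}$. Comparing $\dist_F(\hat p,V)$ with $\epsilon/2$ therefore works with $O(D/\epsilon^2)=O(D\Delta/\epsilon^3)$ samples.

Now let $\Delta\le\epsilon/10$. Take for $m$ the least even integer above
\[
C_1\Big(\frac1{\epsilon^2}+\frac{D\Delta}{\epsilon^3}\log^7\frac{2N}\epsilon\Big).
\]
Then $L\le C\log(C_1)\log(2N/\epsilon)$. For a large absolute constant $C_1$, the bound of Lemma \ref{lem:net} is thus at most $\gamma$. So $|\mathcal N_\lambda|\le e^{m\epsilon^2}$ for every $\lambda$ that Algorithm \ref{alg:main} can draw, whatever $p$ is. The algorithm uses the stated number of samples. By Hoeffding's inequality,
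\begin{equation}\label{eq:hoeff}
\max_{f'\in\mathcal N_\lambda}|(\tilde p-p)(f')|\le\epsilon/10
\end{equation}
fails with probability at most $2e^{m\epsilon^2-5m\epsilon^2}\le0.04$. Note that the mean $\mu$ of $\varphi$ satisfies $\langle f,\mu\rangle=(p-\bar p)(f)$.

Let $p\sim\pi$. Then $\|p-\bar p\|_F\le\epsilon/10$, so the net check passes under \eqref{eq:hoeff}. Take an orthonormal basis $f_1,\dots,f_D$ for the inner product \eqref{eq:inner}, which depends only on $\lambda$. We have
\[
\E\big[|\mu|^2\mid\lambda\big]=\sum_i\Gamma_\lambda(f_i,f_i)\le D\gamma=10^{-5}\epsilon^2 .
\]
So $|\mu|\le\epsilon/32$ except with probability $0.02$. By Lemma \ref{lem:flat}, the output is TRUE with probability at least $0.84$.

Finally, let $\dist_F(p,V)\ge\epsilon$, and fix any outcome of the first two stages. As $\bar p\in V$, some $f\in F$ has $(p-\bar p)(f)\ge\epsilon$. Let $f'$ be its representative in $\mathcal N_\lambda$. If $(p-\bar p)(f')\ge\epsilon/2$, the net check returns FALSE under \eqref{eq:hoeff}. Otherwise $g=(f-f')/4$ satisfies
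\[
|g|^2\le5/16,\qquad|\langle g,\varphi(x)\rangle|=|g(x)-\bar p(g)|\le1,\qquad\langle g,\mu\rangle\ge\epsilon/8,
\]
and Lemma \ref{lem:flat} returns FALSE with probability at least $0.9$. The minimax argument of Section \ref{sec:scheme} completes the proof.
\end{proof}

The theorem also covers an auditor who holds raw survey records instead of published shares.

\begin{corollary}\label{cor:two}
Given samples from two unknown distributions $p_1,p_2$, one can distinguish $\|p_1-p_2\|_F\le\Delta$ from $\|p_1-p_2\|_F\ge\Delta+\epsilon$ within the bound of Theorem \ref{thm:main}(a).
\end{corollary}

\begin{proof}
On $[N]\times\{\pm1\}$, let $p(x,1)=p_1(x)/2$ and $p(x,-1)=p_2(x)/2$. Let $F'$ consist of the functions $(x,y)\mapsto yf(x)$, so that $\|p\|_{F'}=\|p_1-p_2\|_F/2$. Apply the theorem to $V=\{q:\|q\|_{F'}\le\Delta/2\}$ at distance $\epsilon/2$. If $\Delta>\epsilon/2$, use the $O(D/\epsilon^2)$ test from the start of the preceding proof.
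\end{proof}

\section{Hard Instances}\label{sec:hard}

The first two terms of Theorem \ref{thm:main}(b) come from closeness testing. Use the bins $[\lfloor N/2\rfloor]\times\{\pm1\}$ and the subgroups $\{(x,y):y=s(x)\}$, for all sign functions $s$. Let $V$ consist of the measures on these bins with $q(x,1)=q(x,-1)$ for all $x$. This instance has width zero. The measure built from $p_1,p_2$ in Corollary \ref{cor:two} is at distance $\|p_1-p_2\|_1/4$ from $V$. The lower bound of \cite{cdvv} quoted in the introduction thus gives
\begin{equation}\label{eq:cdvv}
\SC(F,V,\epsilon)=\Omega\big(N^{2/3}/\epsilon^{4/3}+\sqrt N/\epsilon^2\big).
\end{equation}

Since we may take the harder of two instances, it remains to obtain the third term for $\Delta>0$. We build two families of sign patterns that samples cannot tell apart, although \emph{every} pattern of one is nearly orthogonal to \emph{every} pattern of the other.

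\subsection{The patterns}

Fix an integer $g\ge3$ with $4/(g-2)\le\kappa$, and put $\ell=g^2$ and $j=2g$. Let $b$ be a power of two, larger than a threshold that depends only on $g$, and put $t=b^\ell$. Write $\chi_v$, $v\in\FF_b^\ell$, for the $\pm1$-valued characters of the additive group $\FF_b^\ell$.

A \emph{pattern} with slope $\alpha\in\FF_b^\ell$ is a function on $\FF_b^\ell\times\FF_b^\ell$ of the form
\[
s(u,w)=\tau(u)\,\chi_{\Pi(u)}(w),\qquad\Pi(u)_i=\alpha_iu_i+\beta_i(u_1,\dots,u_{i-1}),
\]
where $\tau:\FF_b^\ell\to\{\pm1\}$ and $\beta_i:\FF_b^{i-1}\to\FF_b$ are arbitrary. This is the Maiorana--McFarland form \cite{mcfarland}, with a triangular map $\Pi$. By orthogonality of characters, the correlation of two patterns is
\begin{equation}\label{eq:corr}
\langle s,s'\rangle:=\frac1{t^2}\sum_{u,w}s(u,w)s'(u,w)=\frac1t\sum_{u:\,\Pi(u)=\Pi'(u)}\tau(u)\tau'(u).
\end{equation}
Let $k(\alpha,\alpha')$ count the coordinates in which the slopes agree. Solve $\Pi(u)=\Pi'(u)$ one coordinate at a time. There is exactly one choice of $u_i$ where the slopes differ, and there are $0$ or $b$ choices where they agree. Hence
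\begin{equation}\label{eq:worst}
|\langle s,s'\rangle|\le b^{k(\alpha,\alpha')}/t .
\end{equation}

Let $\mathcal C\subset\FF_b^\ell$ be the Reed--Solomon code obtained by evaluating the polynomials of degree less than $j$ at $\ell$ distinct points. It has $b^j$ words, and any $j$ coordinates of a uniform word are independent and uniform. A random pattern of \emph{type} $a\in\FF_b^\ell$ has slope uniform in $a+\mathcal C$, and independent uniform $\tau,\beta_1,\dots,\beta_\ell$.

Assume $\epsilon\le1/4$. A \emph{block} has $2t^2$ bins $(u,w,y)$, with $y=\pm1$. A pattern $s$ gives the bin $(u,w,y)$ the probability $(1+4\epsilon y\,s(u,w))/(2t^2)$. Let $P_a$ be the law of a sample drawn from one random pattern of type $a$, where the sample size is Poisson with mean
\[
\Lambda=\frac{b^{\ell-j}}{16\epsilon^2}.
\]

\begin{lemma}\label{lem:types}
For all types $a,a'$, we have $\TV(P_a,P_{a'})\le t^{-4}$.
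\end{lemma}

\begin{proof}
Take likelihood ratios with respect to the uniform measure on the bins, and expectations under that measure. The ratios $\mathcal L_s,\mathcal L_{s'}$ of two patterns satisfy
\[
\E\,\mathcal L_s\mathcal L_{s'}=\exp\big(16\epsilon^2\Lambda\langle s,s'\rangle\big).
\]
By \eqref{eq:corr}, the average of this over $\tau,\tau'$ is $(1+z/b)^{I}$. Here $I$ is the number of solutions of $\Pi(u)=\Pi'(u)$, and
\[
z=b\,(\cosh b^{-j}-1)\le b^{1-2j}.
\]
Given the slopes, $I$ is generation $k=k(\alpha,\alpha')$ of a branching process in which each individual has $b$ children with probability $1/b$, and none otherwise. Iterating the generating function gives
\[
\E(1+z/b)^I=1+\psi^{\circ k}(z)/b,\qquad\psi(\zeta)=(1+\zeta/b)^b-1 .
\]

Define $\psi_0(\zeta)=\zeta$ and $\psi_{i+1}=\psi_i\circ\psi-\psi_i$. Newton's formula reads $\psi^{\circ k}=\sum_i\binom ki\psi_i$. Since $\psi(\zeta)=\zeta+O(\zeta^2)$, induction shows that $\psi_i$ vanishes at zero to order at least $i+1$. For complex $|\zeta|\le1$ we have $|\psi(\zeta)|\le e^{|\zeta|}-1\le2|\zeta|$. So on the disc $|\zeta|\le2^{-\ell}$, the first $\ell$ iterates of $\psi$ are bounded by one, and $|\psi_i|\le2^\ell$ for $i\le\ell$. For $b$ large and $j<i\le\ell$, the Schwarz lemma gives
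\begin{equation}\label{eq:schwarz}
|\psi_i(z)|\le2^\ell(2^\ell z)^{j+2}.
\end{equation}

The number $\binom ki$ counts the sets $J\subset[\ell]$ of size $i$ with $\alpha_J=\alpha'_J$. Hence the likelihood ratios of $P_a$ and $P_{a'}$ satisfy
\[
\E\,\mathcal L_a\mathcal L_{a'}=1+\frac1b\sum_{J\subset[\ell]}\psi_{|J|}(z)\,\PP(\alpha_J=\alpha'_J),
\]
where $\alpha,\alpha'$ are independent and uniform in $a+\mathcal C$ and $a'+\mathcal C$. For $|J|\le j$, the probability is $b^{-|J|}$ whatever the types, so these terms cancel in $\E(\mathcal L_a-\mathcal L_{a'})^2$. By \eqref{eq:schwarz}, what remains is at most $C_g\,b^{-(2j-1)(j+2)}$, with $C_g$ depending only on $g$. As $(2j-1)(j+2)>2j^2=8\ell$, this is at most $t^{-8}$ for $b$ large. Cauchy--Schwarz gives the claim.
\end{proof}

\subsection{The bound}

Suppose that $N\ge2t^2$, and take $n=\lfloor N/(2t^2)\rfloor$ blocks. For a word $\mathbf a=(a_1,\dots,a_n)$ of types, put $P_{\mathbf a}=P_{a_1}\otimes\dots\otimes P_{a_n}$. A vector of patterns $\mathbf s=(s_1,\dots,s_n)$ \emph{fits} a list of words if, for some word $\mathbf a$ on the list, each $s_i$ has slope in $a_i+\mathcal C$. Put $\bar\rho=2^\ell b^{j-\ell}$. We choose the lists at random, as in Wyner's soft covering argument \cite{wyner}.

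\begin{lemma}\label{lem:lists}
There are two lists of words $\mathcal A_0,\mathcal A_1$ such that
\begin{itemize}
\item[(i)] the averages of $P_{\mathbf a}$ over the two lists are within $3/16$ in total variation;
\item[(ii)] $\frac1n\sum_i|\langle s_i,s'_i\rangle|\le9\bar\rho$ whenever $\mathbf s$ fits $\mathcal A_0$ and $\mathbf s'$ fits $\mathcal A_1$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $r=\lfloor20nt^{-3}\rfloor$. Let each list consist of $M=t^{2r}$ independent uniform words.

There are $t$ types, so by Lemma \ref{lem:types} the measure $\min_aP_a$ has mass at least $1-t^{-3}$. Thus $P_a=(1-t^{-3})P_*+t^{-3}P'_a$ for probability measures $P_*$ and $P'_a$. We can generate $P_{\mathbf a}$ by placing each block in a set $J$ with probability $t^{-3}$, and using $P_*$ outside $J$. Given $J$, the result depends on $\mathbf a$ only through $\mathbf a_J$. Markov's inequality gives $\PP(|J|>r)\le1/20$. For $1\le|J|\le r$, the expected TV distance between the uniform law and the empirical law of $\mathbf a_J$ on a list is at most $\frac12\sqrt{t^r/M}\le\frac12t^{-1/2}$. For empty $J$ it is zero. So the distance in (i) has expectation at most $1/20+t^{-1/2}\le1/16$.

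Let $\rho(a,a')\in[0,1]$ be the maximum of $b^{k(\alpha,\alpha')}/t$ over $\alpha\in a+\mathcal C$ and $\alpha'\in a'+\mathcal C$. Bound the maximum by a sum over the $b^j$ possible differences $\alpha-\alpha'$. For independent uniform types, this gives
\[
\E\rho\le b^j(2-1/b)^\ell/t\le\bar\rho,
\]
and therefore $\E e^{\rho}\le e^{2\bar\rho}$. By Jensen's inequality,
\[
\E\max_{\mathbf a\in\mathcal A_0,\ \mathbf a'\in\mathcal A_1}\sum_i\rho(a_i,a'_i)\le2\log M+2n\bar\rho\le80nt^{-3}\log t+2n\bar\rho\le3n\bar\rho .
\]
By \eqref{eq:worst} and Markov's inequality, each of (i) and (ii) fails with probability at most $1/3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Let $b$ be the least admissible power of two with $\bar\rho\le\Delta/(36\epsilon)$. Then $b^{\ell-j}\le C_g\,\epsilon/\Delta$. Since $(\ell+j)/(\ell-j)\le1+\kappa$, it suffices to prove a lower bound of order $N/(\epsilon^2b^{\ell+j})$. If $N<2t^2$, this quantity is at most $\sqrt{2N}/\epsilon^2$, and \eqref{eq:cdvv} applies.

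Otherwise, take the lists of Lemma \ref{lem:lists}. On the $n$ blocks, define
\[
p_{\mathbf s}(i,u,w,y)=\frac{1+4\epsilon y\,s_i(u,w)}{2nt^2},\qquad
G_{\mathbf s}=\{(i,u,w,y):y=s_i(u,w)\}.
\]
Let $q$ be uniform on these bins, and give any spare bins mass zero. Then
\[
p_{\mathbf s}(G_{\mathbf s'})-q(G_{\mathbf s'})=\frac{2\epsilon}n\sum_i\langle s_i,s'_i\rangle .
\]
Let $F$ consist of the indicators of $G_{\mathbf s'}$ for all $\mathbf s'$ that fit $\mathcal A_1$. Let $V=\{p:\|p-q\|_F\le\Delta/2\}$, which has width at most $\Delta$. If $\mathbf s$ fits $\mathcal A_0$, then $\|p_{\mathbf s}-q\|_F\le18\epsilon\bar\rho\le\Delta/2$, so $p_{\mathbf s}\in V$. If $\mathbf s$ fits $\mathcal A_1$, then $\|p_{\mathbf s}-q\|_F\ge2\epsilon$, so $\dist_F(p_{\mathbf s},V)\ge\epsilon$.

Choose a uniform word from one of the lists, then independent random patterns of those types, and then a sample from $p_{\mathbf s}$ of Poisson size with mean $n\Lambda$. The two resulting laws are those of Lemma \ref{lem:lists}(i). As $b$ is large, the sample has at least $n\Lambda/2$ entries with probability at least $0.99$, independently of $\mathbf s$. A valid test with at most $n\Lambda/2$ samples would thus separate the two laws by $0.99/3>3/16$, which is impossible. Therefore
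\[
\SC(F,V,\epsilon)>\frac{n\Lambda}2\ge\frac{N}{128\,\epsilon^2\,b^{\ell+j}}.\qedhere
\]
\end{proof}

Every $p_{\mathbf s}$ lies within a factor $1\pm4\epsilon$ of $q$, so the third term is not caused by heavy bins. Taking $p_1=p_{\mathbf s}$ and $p_2=q$ shows that it is also needed in Corollary \ref{cor:two}.

\section{Conclusions}

Theorem \ref{thm:main} gives the worst-case sample complexity of bias detection in terms of the dimension, the bias and the uncertainty of the reference, up to logarithms and a factor $(\epsilon/\Delta)^{o(1)}$. Ignoring those factors, it has three consequences for an auditor.

First, an accurate survey helps for every family of subgroups. For constant $\epsilon$, a width of $D^{-1/3}$ already brings the sample size from $D$ down to $D^{2/3}$. In general, uncertainty adds nothing to the worst-case cost precisely when $\Delta\lesssim\epsilon^{5/3}/D^{1/3}+\epsilon/\sqrt D$.

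Second, the price of uncertainty is sublinear in $D$ for all families precisely when $\Delta\ll\epsilon^3$.

Third, a sample size computed for total variation is not safe for other distances. With $\epsilon=N^{-1/4}$ and $\Delta=N^{-1/2}$, about $N$ samples suffice for total variation, while the subgroups of Section \ref{sec:hard} require $N^{5/4-o(1)}$.

Several questions remain. Our test comes from the minimax theorem and uses an exponentially large net, and it would be useful to know which families admit an efficient test at the same rate. We do not know whether $\log N$ can be replaced by $\log D$, or whether the factor $(\Delta/\epsilon)^\kappa$ can be removed. Finally, the theorem describes the worst case, and a particular family, such as conjunctions of protected attributes, may need far fewer samples.

\end{document}
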